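# On the Tightness of the Minimax Converse for Quantum Channel Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimax converse of Renes bounds the size of a quantum code by testing the channel against positive partial transpose (PPT) channels. It is a semidefinite relaxation of a bound that tests the channel output against all PPT states. We prove three limits on how far it can be improved.

For every finite-dimensional channel, the unrelaxed bound at error $2\varepsilon$ improves on the minimax bound at error $\varepsilon$ by at most $\frac12\log(2/\varepsilon)$ qubits. An example shows that this is optimal up to an additive constant.

For $n$ uses of a qubit Pauli channel with error probability $0<p<1/4$, at fixed $0<\varepsilon<1$, both bounds equal the converse for the binary symmetric channel up to $o(1)$ qubits. For $1/4\le p<1/2$ they do so up to $O(1)$ qubits. Exact equality can fail for the depolarizing channel.

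For every generalized dephasing channel and every $0\le\varepsilon<1$, codes with two-way classical communication and no prior entanglement attain the unrelaxed bound to within 11 qubits, at the same error. This proof uses the solution of the Kadison–Singer problem.

## 1 Introduction

A converse bound is most informative when we also know how much room it leaves. For the classical binary symmetric channel (BSC), the converse of Polyanskiy, Poor, and Verdú is met to within a constant number of bits at fixed error [1]. Renes gave a quantum analog, the minimax bound, which limits codes assisted by PPT operations [2]. It relaxes a bound of Tomamichel and Berta [3], which we call the state bound, and gains convexity by doing so.

That work does not quantify the loss from the relaxation. It also obtains the BSC converse for both the dephasing and depolarizing channels from one particular choice of PPT channel, and asks whether the choice is optimal.

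Several related questions have been answered. Leung and Matthews expressed the optimal PPT-assisted fidelity as a semidefinite program [4], and Wang, Fang, and Duan used it to obtain stronger converses [5]. Gao, Ji, and Liu proved a Stein lemma for tests against PPT channels [6]. Lami showed that PPT distillation can fall short of the regularized Rains bound [7], and Barber and Pirandola established such a gap for depolarizing noise [8]. Tests against PPT states therefore cannot be tight for every channel.

Here we first determine the worst-case cost of the relaxation. Allowing the error to double, it is $\frac12\log(1/\varepsilon)+O(1)$ qubits, whatever the dimension. The two bounds can nevertheless differ by a linear number of qubits when the error is exponentially small.

We then answer the optimality question. For the depolarizing channel the choice made in [2] is not always optimal, but for $p<1/4$ its loss vanishes as the blocklength grows. In the process we find the exact asymptotic error, including the prefactor, for testing Bell-diagonal states of fidelity above $3/4$ against all PPT or all separable states. The known additivity results for these states [9, 10] give Chernoff-type estimates, which leave a factor of order $\sqrt n$ undetermined.

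Lastly, we show that for generalized dephasing channels no converse for two-way assisted codes can beat the state bound by more than a constant. The closest earlier result is due to Ambainis and Gottesman, whose two-way protocols meet the Hamming bound up to a constant [11]. Their method relies on the group structure of Pauli errors. For general dephasing noise, Berta, Cheng, and Yao found the error exponent above a critical rate [12]. Lin, Li, and Fang obtained one-shot characterizations under non-entangling and PPT-preserving operations [13]. Our result is one-shot, holds at every error, and uses only local operations and classical communication (LOCC).

Section 2 fixes notation. The three results are Theorem 1 in Sec. 3, Theorem 2 in Sec. 4, and Theorem 3 in Sec. 5. Section 6 discusses what remains open.

## 2 Mathematical Setup

### 2.1 States and channels

All systems are finite-dimensional, logarithms are base two, and $*$ denotes the adjoint. Identity factors are often omitted, and $X_A=\mathrm{Tr}_B X$. A *test* is an operator $0\le\Gamma\le 1$. The maximally entangled state of Schmidt rank $M$ is $\Phi_M$.

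A channel $\mathcal N$ from $A$ to $B$ has Choi operator $N=\sum_{xy}|x\rangle\langle y|\otimes\mathcal N(|x\rangle\langle y|)$. Up to an isometry on the reference system, its outputs on pure inputs are the states $\rho_\varphi=\varphi^{1/2}N\varphi^{1/2}$, where $\varphi$ is a state on $A$.

Let $\mathcal P$ be the cone of operators $Y\ge0$ on $AB$ with $Y^{T_A}\ge0$. It is invariant under $Y\mapsto KYK^*$ for any operator $K$ on $A$.

### 2.2 Codes and converse bounds

In an $(M,\varepsilon)$ PPT-assisted code, Alice and Bob start from a PPT state and Alice sends a subsystem through $\mathcal N$. They then apply an operation with PPT Choi operator to obtain a state having overlap at least $1-\varepsilon$ with $\Phi_M$. An LOCC code is the special case in which the initial state is Alice's alone and the final operation is finite-round LOCC.

Write $M_{\rm PPT}(\mathcal N,\varepsilon)$ and $M_{\rm LOCC}(\mathcal N,\varepsilon)$ for the largest code sizes, where $0\le\varepsilon<1$. As in [2], a code for $n$ uses is a code for $\mathcal N^{\otimes n}$.

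Call a state $\varphi$ and a test $\Gamma$ *feasible* at error $\varepsilon$ if $\mathrm{Tr}[\Gamma\rho_\varphi]\ge1-\varepsilon$. Minimizing over feasible pairs, define

$$f(\mathcal N,\varepsilon)=\min_{\varphi,\Gamma}\ \max\{\mathrm{Tr}[\Gamma\sigma]:\sigma\in\mathcal P,\ \sigma_A\le\varphi\},$$

$$g(\mathcal N,\varepsilon)=\min_{\varphi,\Gamma}\ \max\{\mathrm{Tr}[\Gamma\sigma]:\sigma\in\mathcal P,\ \mathrm{Tr}\,\sigma=1\}.$$

The first is the minimax bound. Its form in [2] is recovered by putting $\Lambda=\varphi^{1/2}\Gamma\varphi^{1/2}$ and $\sigma=\varphi^{1/2}Y\varphi^{1/2}$ with $Y_A\le1$, and transposing $\varphi$. The second is the state bound. They satisfy [2, 3]

$$M_{\rm LOCC}(\mathcal N,\varepsilon)\le M_{\rm PPT}(\mathcal N,\varepsilon)\le\frac1{g(\mathcal N,\varepsilon)}\le\frac1{f(\mathcal N,\varepsilon)}.\tag{1}$$

We recall the reason for the middle inequality. By [2, Proposition 1], a code defines $0\le\Lambda\le\varphi\otimes1$ such that $\mathrm{Tr}[\Lambda Y]$ is the final overlap when the channel is replaced by the map with Choi operator $Y$. For $Y\in\mathcal P$ the output is PPT and has trace $\mathrm{Tr}[\varphi Y_A]$. Rains's lemma [9] then gives $\mathrm{Tr}[\Lambda Y]\le\mathrm{Tr}[\varphi Y_A]/M$. Hence $\Gamma=\varphi^{-1/2}\Lambda\varphi^{-1/2}$, with inverses taken on the support, accepts each PPT state with probability at most $1/M$.

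### 2.3 Generalized dephasing

A generalized dephasing channel multiplies its input entrywise by a fixed matrix $C\ge0$ with unit diagonal. The class is closed under tensor products. Writing $\widehat X=\sum_{xy}X_{xy}|xx\rangle\langle yy|$, the Choi operator is $\widehat C$.

The following estimate is in the spirit of Rains's treatment of maximally correlated states [14].

**Lemma 1.** *If $X\ge0$ and $\sigma\in\mathcal P$, then $\mathrm{Tr}[\widehat X\sigma]\le\sum_xX_{xx}\langle x|\sigma_A|x\rangle$.*

*Proof.* Put $s_{xy}=\langle xy|\sigma|xy\rangle$. Positivity of $\sigma^{T_A}$ gives $|\langle yy|\sigma|xx\rangle|^2\le s_{xy}s_{yx}$, and positivity of $X$ gives $|X_{xy}|^2\le X_{xx}X_{yy}$. Thus
$$|X_{xy}\langle yy|\sigma|xx\rangle|\le\tfrac12(X_{xx}s_{xy}+X_{yy}s_{yx}).$$
Now sum over $x$ and $y$. ∎

## 3 The cost of the semidefinite relaxation

### 3.1 Certificates and filtered tests

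At fixed code size, minimizing the error in the state bound is a convex problem. A single PPT operator therefore certifies the bound for all inputs at once.

**Lemma 2.** *Let $0<t<g(\mathcal N,\mu)$. There is $Y\in\mathcal P$ such that, for every operator $K$ on $A$ and every test $\Gamma'$,*

$$\mathrm{Tr}[(1-\Gamma')KNK^*]+t^{-1}\mathrm{Tr}[\Gamma'KYK^*]\ \ge\ \mathrm{Tr}[K(\mu1+Y_A)K^*].\tag{2}$$

*In particular, $\mu1+Y_A\le1$.*

*Proof.* Consider the compact convex set of pairs $(\varphi,\Lambda)$ with $\varphi$ a state and $0\le\Lambda\le\varphi\otimes1$. For $Y\in\mathcal P$ define
$$\mathcal L(\varphi,\Lambda;Y)=\mathrm{Tr}[(\varphi\otimes1-\Lambda)N]+\mathrm{Tr}[(t^{-1}\Lambda-\varphi\otimes1)Y].$$

We claim that $\sup_Y\mathcal L>\mu$ for every pair. If the second term is positive for some $Y$, the supremum is infinite. Otherwise $\varphi^{-1/2}\Lambda\varphi^{-1/2}$ accepts every PPT state with probability at most $t<g(\mathcal N,\mu)$. This test is then infeasible at error $\mu$, so the first term exceeds $\mu$.

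By compactness and Sion's minimax theorem, one $Y$ satisfies $\mathcal L\ge\mu$ for all pairs. Take $\varphi=K^*K$ and $\Lambda=K^*\Gamma'K$, and use homogeneity, to get (2). The last claim is the case $\Gamma'=0$. ∎

The next lemma adapts a test when one hypothesis is filtered by $H$ and the other by $H^{-1}$.

**Lemma 3.** *Let $\Gamma$ be a test and $H\ge1$. There is a test $\Gamma'$ with*
$$\Gamma'\le H\Gamma H,\qquad 1-\Gamma'\le\|H\|^2\,H^{-1}(1-\Gamma)H^{-1}.$$

*Proof.* Suppose first that $\Gamma$ is a projector, and let $\Gamma'$ project onto the range of $H\Gamma$. The nonzero eigenvalues of $H\Gamma H$ are those of $\Gamma H^2\Gamma$, so they are at least one. This gives the first inequality. Since $1-\Gamma'$ projects onto the range of $H^{-1}(1-\Gamma)$, the same argument with $\|H\|H^{-1}\ge1$ gives the second.

A general test is the upper left block of a projector on the doubled space. Apply the projector case there with $H\oplus H$, and take upper left blocks. ∎

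### 3.2 Comparison of the two bounds

**Theorem 1.** *For every channel $\mathcal N$ and all $0\le\varepsilon<\mu<1$,*
$$g(\mathcal N,\mu)\le\frac{\sqrt\mu}{\mu-\varepsilon}\,f(\mathcal N,\varepsilon).$$
*In particular, $g(\mathcal N,2\varepsilon)\le\sqrt{2/\varepsilon}\,f(\mathcal N,\varepsilon)$ for $0<\varepsilon<1/2$.*

The proof corrects the marginal of the certificate by a local filter. Marginal-correcting filters and geometric-mean filters are familiar from smoothing arguments [15, 16]. Here we apply only the square root of the filter to the channel input, which produces the exponent $1/2$.

*Proof.* Fix $0<t<g(\mathcal N,\mu)$ and take $Y$ from Lemma 2. Let $(\varphi,\Gamma)$ be optimal for $f=f(\mathcal N,\varepsilon)$, and restrict the reference system to the support of $\varphi$. Put
$$\sigma=\varphi^{1/2}Y\varphi^{1/2},\qquad\xi=\mu\varphi+\sigma_A.$$
Then $\mu\varphi\le\xi\le\varphi$.

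Let $G$ be the operator geometric mean of $\xi^{-1}$ and $\varphi$, the positive solution of $G\xi G=\varphi$. Monotonicity of the geometric mean gives
$$1\le G\le\mu^{-1/2}.$$
The operator $G\sigma G$ lies in $\mathcal P$ and has marginal at most $G\xi G=\varphi$. Consequently $\mathrm{Tr}[\Gamma G\sigma G]\le f$.

Set $H=G^{1/2}$, take $\Gamma'$ from Lemma 3, and use $K=H\varphi^{1/2}$ in (2). Its three terms satisfy
$$\mathrm{Tr}[(1-\Gamma')H\rho_\varphi H]\le\|G\|\,\mathrm{Tr}[(1-\Gamma)\rho_\varphi]\le\varepsilon/\sqrt\mu,$$
$$t^{-1}\mathrm{Tr}[\Gamma'H\sigma H]\le t^{-1}\mathrm{Tr}[\Gamma G\sigma G]\le f/t,$$
$$\mathrm{Tr}[H\xi H]=\mathrm{Tr}[\varphi G^{-1}]\ge\sqrt\mu.$$
Therefore $f/t\ge(\mu-\varepsilon)/\sqrt\mu$. Let $t$ increase to $g(\mathcal N,\mu)$. ∎

Combining the theorem with $f\le g$, and letting $\mu-\varepsilon$ tend to zero after $n\to\infty$, gives the following.

**Corollary 1.** *Suppose that one of $-\log f(\mathcal N^{\otimes n},\varepsilon)$ and $-\log g(\mathcal N^{\otimes n},\varepsilon)$ equals $nR+\sqrt n\,s(\varepsilon)+o(\sqrt n)$ for each $\varepsilon\in(0,1)$, with $s$ continuous. Then so does the other.*

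### 3.3 A channel attaining the gap

Fix $0<\tau<1$ and an integer $D\ge1$. Label a basis by $1,\dots,D,1',\dots,D'$. Let $Z$ be the direct sum, over the pairs $\{x,x'\}$, of the blocks
$$\begin{pmatrix}\tau&\sqrt\tau\\ \sqrt\tau&1\end{pmatrix}.$$
Let $J$ be the all-ones matrix on the unprimed labels, extended by zero. Then $C=Z+(1-\tau)J$ defines a generalized dephasing channel $\mathcal N$.

**Proposition 1.** *For this channel, all $n\ge1$, and all $0\le\mu<1$,*
$$f(\mathcal N^{\otimes n},0)\le(2\sqrt\tau+1/D)^n,\qquad g(\mathcal N^{\otimes n},\mu)\ge2^{-n}(1-\mu\tau^{-n}).$$

*Proof.* Let $\varphi$ be diagonal, with entries $(1-\sqrt\tau)/D$ on unprimed labels and $\sqrt\tau/D$ on primed labels. Let $\Pi$ project onto the support of $\varphi^{1/2}C\varphi^{1/2}$. It is the sum of the support projector of $\varphi^{1/2}Z\varphi^{1/2}$ and a projector of rank at most one.

The first projector has unprimed diagonal entries
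$$\frac{(1-\sqrt\tau)\tau}{(1-\sqrt\tau)\tau+\sqrt\tau}\le\sqrt\tau,$$
and the primed labels have total weight $\sqrt\tau$. Every entry of $\varphi$ is at most $1/D$. Thus $\sum_x\varphi_{xx}\Pi_{xx}\le2\sqrt\tau+1/D$. Lemma 1, applied to the input $\varphi^{\otimes n}$ and the matrix $\Pi^{\otimes n}$, proves the first claim.

Now let $(\varphi,\Gamma)$ be any feasible pair for $\mathcal N^{\otimes n}$ at error $\mu$. Put $\omega=\varphi^{1/2}\widehat Z^{\otimes n}\varphi^{1/2}$. Then $\omega\le\rho_\varphi$ and $s=\mathrm{Tr}\,\omega\ge\tau^n$, so $\mathrm{Tr}[\Gamma\omega]\ge s-\mu$.

If $\Delta$ is the diagonal part of $Z$, then $Z\le2\Delta$. Hence $\omega\le2^ns\sigma$ for the separable state $\sigma=s^{-1}\varphi^{1/2}\widehat\Delta^{\otimes n}\varphi^{1/2}$. It follows that $\mathrm{Tr}[\Gamma\sigma]\ge2^{-n}(1-\mu/s)$. ∎

For $0<\mu<1/2$, take $n=1$, $\tau=2\mu$, and $D\ge6/\sqrt\mu$. Then
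$$f(\mathcal N,0)\le3\sqrt\mu,\qquad g(\mathcal N,\mu)\ge\tfrac14.\tag{3}$$
Theorem 1 is therefore optimal to within a factor of 12 at $\varepsilon=0$, and a factor of 24 at $\mu=2\varepsilon$.

The gap persists at large blocklength. With $D\ge\tau^{-1/2}$, the minimax bound permits $\frac12\log(1/\tau)-\log3$ qubits per use even at zero error. Yet no PPT-assisted code with error at most $\tau^n/2$ carries more than $n+1$ qubits.

## 4 Qubit Pauli channels

### 4.1 Weight distributions of PPT states

Let $\sigma$ be a PPT state of $n$ qubit pairs, and measure $\{\Phi_2,1-\Phi_2\}$ on each pair. Write $a_j$ for the probability that the second outcome occurs exactly $j$ times. Similarly, let $w_k$ be the probability that exactly $k$ pairs of the state $\sigma^{T_A}$ are found antisymmetric.

The symmetric and antisymmetric projectors $P_\pm$ satisfy
$$(\alpha P_++\gamma P_-)^{T_A}=\tfrac{3\alpha-\gamma}2\,\Phi_2+\tfrac{\alpha+\gamma}2\,(1-\Phi_2).$$
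Taking tensor powers gives the transform underlying Rains's linear programs [14]:

$$\sum_kw_k\alpha^{n-k}\gamma^k=\sum_la_l\Big(\frac{3\alpha-\gamma}2\Big)^{n-l}\Big(\frac{\alpha+\gamma}2\Big)^l,\qquad\alpha,\gamma\in\mathbb C.\tag{4}$$

For $\alpha,\gamma\ge0$ it implies

$$\sum_kw_k\alpha^{n-k}\gamma^k\le\max\Big\{\alpha,\frac{\alpha+\gamma}2\Big\}^n.\tag{5}$$

Indeed, this is immediate if $\gamma\le\alpha$. Otherwise use (4) and $|3\alpha-\gamma|\le\alpha+\gamma$.

We now show that at low weights no PPT state does appreciably better than independent fair coins.

**Proposition 2.** *The following hold as $n\to\infty$, uniformly over PPT states and over $j/n$ in a fixed compact interval $I$.*

*(i) If $I\subset(0,1/2)$, then $a_j\le O(1)\,2^{-n}\binom nj$.*

*(ii) If $I\subset(0,1/4)$, then $a_j\le(1+o(1))\,2^{-n}\binom nj$.*

*Proof.* All constants depend only on $I$. Put $r=j/n$, $\bar r=1-r$, and
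$$\nu=(2\pi nr\bar r)^{-1/2},\qquad b_l=2^nr^l\bar r^{\,n-l}a_l.$$
By Stirling's formula, the claims are $b_j=O(\nu)$ and $b_j\le(1+o(1))\nu$.

Define $x(\theta)=\bar r+re^{i\theta}$ and $y(\theta)=3re^{i\theta}-\bar r$. Equation (4) gives

$$\sum_lb_le^{il\theta}=\sum_kw_k\,x(\theta)^{n-k}y(\theta)^k.\tag{6}$$

Since $|x|^2=1-2r\bar r(1-\cos\theta)$, Laplace's method yields
$$\frac1{2\pi}\int_{-\pi}^\pi|x|^n\,d\theta=(1+o(1))\nu.$$
Also $x(0)=1$ and $y(0)=4r-1$. There are thus constants $\lambda\in(0,1)$ and $\delta_0\in(0,1)$ with $|y|\le\lambda|x|$ for $|\theta|\le\delta_0$.

For (i), use the Fejér kernel
$$F(m)=\delta_0^{-1}\int_{-\delta_0}^{\delta_0}(1-|\theta|/\delta_0)e^{im\theta}\,d\theta,$$
which is nonnegative and has $F(0)=1$. By (6),
$$b_j\le\sum_lb_lF(l-j)\le\delta_0^{-1}\int_{-\delta_0}^{\delta_0}|x|^n\,d\theta=O(\nu).$$

For (ii), we recover $b_j$ from (6) by Fourier inversion. Two arcs contribute, and we show that their contributions cannot both be large.

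*Reduction to two arcs.* From now on put $\alpha=1-2r$ and $\gamma=1+2r$. We have $|y|^2=\bar r^2+9r^2-6r\bar r\cos\theta$, so $|x|+|y|$ is a concave function of $\cos\theta$. At $\cos\theta=-1$ its value is $\alpha+\gamma=2$ and its derivative is $r\bar r(1/\alpha-3/\gamma)$. The derivative is negative because $r<1/4$. Hence
$$|x|+|y|\le2-c(1+\cos\theta)$$
for some $c>0$.

Set $\delta=n^{-2/5}$. By (5), the modulus of (6) is at most $e^{-c'n^{1/5}}$ outside the arcs of half-width $\delta$ around $0$ and $\pi$. The arc around $0$ contributes to $b_j$ at most

$$(1+o(1))\,\nu\sum_kw_k\lambda^k.\tag{7}$$

*The arc around $\pi$.* Put $\tilde x=\bar r-re^{i\theta}$ and $\tilde y=\bar r+3re^{i\theta}$. This arc contributes $\sum_k(-1)^{j+k}w_kJ_k$, where
$$J_k=\frac1{2\pi}\int_{-\delta}^\delta\tilde x^{\,n-k}\tilde y^{\,k}e^{-ij\theta}\,d\theta$$
is real. Since $(3\tilde x-\tilde y)/2=-y$ and $(\tilde x+\tilde y)/2=x$, another application of (4) gives

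$$\sum_kw_kJ_k\le(1+o(1))\,\nu\sum_la_l\lambda^{n-l}.\tag{8}$$

We need this bound for $\sum_kw_k|J_k|$. It suffices to show that the negative terms in $\sum_kw_kJ_k$ total $o(\nu)$.

By Taylor expansion, the integrand of $J_k$ is
$$\alpha^{n-k}\gamma^k\exp\big(im_k\theta-\tfrac12v_k\theta^2\big)\big(1+O(n^{-1/5})\big),\qquad v_k=r\bar r\Big(\frac{3k}{\gamma^2}-\frac{n-k}{\alpha^2}\Big),$$
with $m_k$ real. The coefficient $v_k$ increases with $k$. At $k=\gamma n/2$ it equals $nr\bar r(1-4r)/(\alpha\gamma)$, which is positive. We can therefore fix $\eta>0$ such that $v_k\ge c''n$ for all $k\ge k_0=(\gamma/2-\eta)n$.

For these $k$, dropping the factor $1+O(n^{-1/5})$ and extending the integral to the real line changes $J_k$ by $o(\nu)\alpha^{n-k}\gamma^k$. The resulting Gaussian integral is positive. Thus $J_k\ge-o(\nu)\alpha^{n-k}\gamma^k$, uniformly in $k\ge k_0$. By (5), $\sum_kw_k\alpha^{n-k}\gamma^k\le1$, so these negative terms total $o(\nu)$.

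For $k<k_0$, use $|J_k|\le e^{O(n^{1/5})}\alpha^{n-k}\gamma^k$. If $\alpha/\gamma\le s<1$, then (5) gives
$$\sum_{k<k_0}w_k\alpha^{n-k}\gamma^k\le\Big[s^{-(\gamma/2-\eta)}\,\frac{\alpha+s\gamma}2\Big]^n.$$
At $s=1$ the bracket has value $1$ and derivative $\eta>0$. Choosing $s$ slightly below $1$ shows that these terms are exponentially small in total.

Combining (7) and (8), we obtain

$$b_j\le\nu\Big(\sum_kw_k\lambda^k+\sum_la_l\lambda^{n-l}+o(1)\Big).\tag{9}$$

*Trade-off between the arcs.* For fixed real $u$, apply (4) with arguments $1+u/2n$ and $1-u/2n$. For $\chi(z)=e^{uz}$ this gives
$$\sum_kw_k\,\chi(\tfrac12-\tfrac kn)=\sum_la_l\,\chi(1-\tfrac ln)+o(1),$$
uniformly in $\sigma$. By the Stone–Weierstrass theorem, the same holds for every continuous $\chi$ on $[-\frac12,1]$.

Choose $0\le\chi\le1$ equal to $0$ for $z\le1/8$ and to $1$ for $z\ge3/8$. Then
$$\sum_{k\le n/8}w_k+\sum_{l\ge7n/8}a_l\le1+o(1).$$
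The remaining terms of the two sums in (9) total at most $2\lambda^{n/8}$. This proves (ii). ∎

### 4.2 Evaluation of the bounds

Let $\mathcal N$ apply the three Pauli errors with probabilities $p_1,p_2,p_3$, whose sum is $p$. The converse for $n$ uses of the BSC with crossover probability $p$ is $M\le1/\beta_n$ [1], where
$$\beta_n=\min\Big\{\sum_jT_j2^{-n}\tbinom nj\ :\ 0\le T_j\le1,\ \sum_jT_j\tbinom njp^j(1-p)^{n-j}\ge1-\varepsilon\Big\}.$$

**Theorem 2.** *Fix $0<p<1/2$ and $0<\varepsilon<1$. As $n\to\infty$,*
$$\beta_n\le f(\mathcal N^{\otimes n},\varepsilon)\le g(\mathcal N^{\otimes n},\varepsilon)\le O(1)\,\beta_n.$$
*If $p<1/4$, the factor $O(1)$ can be replaced by $1+o(1)$.*

*Proof.* The lower bound follows the argument of [2]. By Pauli covariance and [2, Theorem 2], the maximally mixed $\varphi$ is optimal for $f$. The output is then $\omega^{\otimes n}$, where $\omega$ has Bell weights $(1-p,p_1,p_2,p_3)$.

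The state $\sigma_0$ with Bell weights $(\frac12,\frac{p_1}{2p},\frac{p_2}{2p},\frac{p_3}{2p})$ is separable. The likelihood ratio of $\omega^{\otimes n}$ to $\sigma_0^{\otimes n}$ depends only on the number $j$ of errors, so the optimal test has value $\beta_n$.

For the upper bound, use the same input and accept outcome $j$ with the optimal probability $T_j$. By the Neyman–Pearson lemma and the central limit theorem, $T_j$ vanishes above a threshold $pn+O(\sqrt n)$. Moreover $\beta_n=2^{-n(1-h(p))+O(\sqrt n)}$, where $h$ is the binary entropy.

A PPT state is accepted with probability $\sum_jT_ja_j$. Proposition 2 bounds the terms with $j\ge pn/2$ by the required multiple of $\beta_n$. For the others, note that (6) is valid for any $r$. With $r=p/2$ and $\theta=0$ it gives $\sum_lb_l\le1$, and hence
$$\sum_{l\le pn/2}a_l\le2^{-n(1-h(p/2))}=o(\beta_n).\qquad∎$$

Since $\sigma_0$ is separable, the same asymptotics hold for testing $\omega^{\otimes n}$ against all separable states.

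The $O(1)$ estimate used only $a_l\ge0$ and $\sum_k|w_k|\le1$. It therefore also holds for the larger Rains set $\{\sigma\ge0:\|\sigma^{T_A}\|_1\le1\}$ used in the published version of [3].

### 4.3 Failure of exact equality

For qubit dephasing, $f=g=\beta_n$ at every blocklength. To see this, restrict the test above to the support of $\omega^{\otimes n}$. It then has the form $\widehat X$ with all $X_{xx}=\beta_n$, and Lemma 1 applies.

Depolarization behaves differently. Take any $0<p<1/2$, let $n=3$, and let $\varepsilon$ be the probability of at least two errors. Then $\beta_3=1/2$. Consider
$$\sigma_\eta=(1-\eta)\,\sigma_0^{\otimes3}+\eta\,(P_-^{T_A})^{\otimes3}.$$
Because $\sigma_0$ has full rank, this is a PPT state for small $\eta>0$. Its marginal is maximally mixed.

The likelihood ratio of $\omega^{\otimes3}$ to $\sigma_\eta$ depends only on $j$, and is still strictly decreasing for small $\eta$. The optimal test thus accepts exactly $j\le1$. The signed weights of $(P_-^{T_A})^{\otimes3}$ at $j=0,1,2,3$ are $(-1,9,-27,27)/8$. Consequently
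$$f(\mathcal N^{\otimes3},\varepsilon)\ge\frac{1+\eta}2>\beta_3.$$

## 5 Codes for generalized dephasing channels

### 5.1 Balanced partitions

We use the following consequence of the solution of the Kadison–Singer problem.

**Lemma 4** (Marcus, Spielman, and Srivastava [17, Corollary 1.5]). *Suppose finitely many vectors satisfy $\sum_xu_xu_x^*=1$ and $\|u_x\|^2\le\delta$. They can be split into two sets, each with $\sum u_xu_x^*\le\frac12(1+\sqrt{2\delta})^2$.*

Repeated halving, as in [18], gives two-sided bounds for many parts.

**Lemma 5.** *Suppose finitely many vectors satisfy $\sum_xv_xv_x^*=1$ and $\|v_x\|^2\le\kappa$. Let $L=2^m$ with $\kappa L\le2^{-9}$. There is a partition into $L$ sets $X_i$ such that*
$$0.56\le Q_i\le1.56,\qquad Q_i=L\sum_{x\in X_i}v_xv_x^*.$$

*Proof.* For $0\le k<m$, put $t_k=(2^{k+2}\kappa)^{1/2}$ and $\eta_k=2t_k+t_k^2$. Since $t_{m-1}\le1/16$,
$$\sum_k\eta_k\le\frac{2+\sqrt2}8+\frac1{128}<0.44.$$

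Suppose that after $k$ halvings the sum $S=\sum v_xv_x^*$ over each part obeys
$$\prod_{l<k}(1-\eta_l)\le2^kS\le\prod_{l<k}(1+\eta_l).$$
The lower bound exceeds $1/2$, so the vectors $S^{-1/2}v_x$ in this part have squared norm at most $2^{k+1}\kappa$. Lemma 4 splits the part into two whose sums are at most $\frac12(1+\eta_k)S$. These sums add to $S$, so each is also at least $\frac12(1-\eta_k)S$.

This continues the induction. The final bounds follow from $1-0.44=0.56$ and $e^{0.44}<1.56$. ∎

### 5.2 Removing the imbalance

The partition is balanced only to constant accuracy. Two-way communication removes the remaining imbalance at the cost of one qubit.

**Lemma 6.** *Let $L=2^m\ge2$. Let $Q_i$, $i\in\mathbb F_2^m$, be operators on a space $E$, with average $1$ and with $0.56\le Q_i\le1.56$. A single LOCC protocol converts each of the states*

$$L^{-1/2}\sum_i|i\rangle_A\otimes\big(|i\rangle\otimes Q_i^{1/2}e\big)_B,\qquad e\in E,\ \|e\|=1,\tag{10}$$

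*to $\Phi_{L/2}$ with certainty.*

*Proof.* For each nonzero $s\in\mathbb F_2^m$, define
$$Q_i^s=1+(1-1/L)(Q_i-Q_{i+s}).$$
These operators are positive, since $\|Q_i-Q_{i+s}\|\le1$. They satisfy
$$\frac1{L-1}\sum_{s\ne0}Q_i^s=Q_i,\qquad Q_i^s+Q_{i+s}^s=2.$$

By the first identity, Bob can perform the measurement with Kraus operators
$$(L-1)^{-1/2}\sum_i|i\rangle\langle i|\otimes(Q_i^s)^{1/2}Q_i^{-1/2}.$$
He announces the outcome $s$, which divides $\mathbb F_2^m$ into $L/2$ pairs $c=\{i_c,i_c+s\}$.

Alice measures with the two Kraus operators $2^{-1/2}\sum_c|c\rangle(\langle i_c|\pm\langle i_c+s|)$ and announces the sign. The state is now proportional to $\sum_c|c\rangle\otimes U_ce$, where
$$U_ce=2^{-1/2}\Big(|i_c\rangle\otimes(Q^s_{i_c})^{1/2}e\ \pm\ |i_c+s\rangle\otimes(Q^s_{i_c+s})^{1/2}e\Big).$$
By the second identity, the $U_c$ are isometries, and their ranges are orthogonal. Bob maps $U_ce$ to $|c\rangle\otimes e$ and discards $e$. ∎

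### 5.3 Achievability of the state bound

**Theorem 3.** *For every generalized dephasing channel and every $0\le\varepsilon<1$,*
$$\frac{2^{-11}}{g(\mathcal N,\varepsilon)}\le M_{\rm LOCC}(\mathcal N,\varepsilon)\le M_{\rm PPT}(\mathcal N,\varepsilon)\le\frac1{g(\mathcal N,\varepsilon)}.$$

*Proof.* By (1), only the first inequality needs proof. Let $\kappa=g(\mathcal N,\varepsilon)>0$ and $m=\lfloor\log(1/\kappa)\rfloor-9$. If $m\le1$, the trivial code suffices. Otherwise put $L=2^m$. We construct a code of size $L/2\ge2^{-11}/\kappa$.

*The input.* Take an optimal pair $(\varphi,\Gamma)$ for $g$, and write $\varphi^{1/2}|x\rangle=\sqrt{q_x}\,|\psi_x\rangle$ with unit vectors $\psi_x$. The map $V:|x\rangle\mapsto|\psi_x\rangle|x\rangle$ is an isometry. We have $\rho_\varphi=VRV^*$, where $R_{xy}=\sqrt{q_xq_y}\,C_{xy}$.

The test $X=V^*\Gamma V$ satisfies $\mathrm{Tr}[XR]\ge1-\varepsilon$. It also satisfies $X_{xx}\le\kappa$, because product states are PPT. Alice sends half of $\sum_x\sqrt{q_x}|xx\rangle$ through the channel, which creates $\widehat R$.

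*Reduction to a subspace.* The vectors $v_x=X^{1/2}|x\rangle$ have squared norm at most $\kappa$, and $\sum_xv_xv_x^*=X\le1$. Append sufficiently many short multiples of the eigenvectors of $1-X$ so that the sum becomes $1$ and the norm bound is kept. Label all the vectors by $x\in\mathbb Z_d$, and enlarge both local spaces to dimension $d$.

The map
$$W:e\mapsto\sum_x\langle v_x,e\rangle|xx\rangle$$
is an isometry, and $WW^*$ agrees with $\widehat X$ on the original labels.

Suppose an LOCC channel $\mathcal D$ sends every state $We$ to $\Phi_{L/2}$. Then the test $\mathcal D^*(\Phi_{L/2})$ acts as the identity on the range of $W$, and so dominates $WW^*$. The overlap achieved on $\widehat R$ is at least
$$\mathrm{Tr}[WW^*\widehat R]=\mathrm{Tr}[XR]\ge1-\varepsilon.$$

*The protocol.* Take the partition from Lemma 5, and let $i(x)$ denote the part containing $x$. Alice hashes coherently, in the manner of [19], using the Kraus operators
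$$d^{-1/2}\sum_x\zeta^{zx}\,|i(x)\rangle\langle x|,\qquad z\in\mathbb Z_d,$$
where $\zeta$ is a primitive $d$th root of unity. She announces $z$, and Bob removes the phases $\zeta^{zx}$.

The state $We$ becomes $L^{-1/2}\sum_i|i\rangle\otimes S_ie$, where
$$S_ie=\sqrt L\sum_{x\in X_i}\langle v_x,e\rangle|x\rangle.$$
The $S_i$ have orthogonal ranges and satisfy $S_i^*S_i=Q_i$. Bob can therefore map $S_ie$ isometrically to $|i\rangle\otimes Q_i^{1/2}e$. This produces (10), and Lemma 6 completes the protocol. Outside the subspaces on which they were specified, Bob's maps are extended arbitrarily to channels. ∎

Theorems 1 and 3, together with (3), give the following.

**Corollary 2.** *For every generalized dephasing channel and $0<\varepsilon<1/4$,*
$$\log M_{\rm LOCC}(\mathcal N,2\varepsilon)\ge-\log f(\mathcal N,\varepsilon)-\tfrac12\log\tfrac1\varepsilon-12.$$
*For each such $\varepsilon$, some generalized dephasing channel has*
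$$\log M_{\rm PPT}(\mathcal N,2\varepsilon)\le-\log f(\mathcal N,\varepsilon)-\tfrac12\log\tfrac1\varepsilon+5.$$

## 6 Discussion

For generalized dephasing channels, Corollary 2 fixes the largest possible improvement of the minimax bound, up to an additive constant and a doubling of the error. For other channels, Theorem 1 limits only the gain from passing to the state bound. Its proof uses just that $\mathcal P$ is a convex cone of positive operators invariant under filters on $A$. It therefore also compares tests against entanglement-breaking channels with tests against separable states.

Theorem 2 evaluates the bounds and makes no achievability claim. For $p<1/4$, the dephasing and depolarizing channels have minimax bounds that agree to $o(1)$ qubits. Their two-way assisted code sizes nevertheless differ by a linear number of qubits, by [8].

We have not determined whether the ratio $f/\beta_n$ tends to one for $1/4\le p<1/2$. Above $1/4$, inequality (5) no longer confines the Fourier integral to two short arcs. The constant 11 in Theorem 3 has not been optimized, and we make no claim that the codes are efficient. Finally, the converses considered here concern parallel channel uses. Protocols that interleave channel uses with communication would need a separate analysis.

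## References

1. Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," IEEE Trans. Inf. Theory **56**, 2307 (2010).
2. J. M. Renes, "A minimax converse for quantum channel coding," arXiv:1504.05376 (2015).
3. M. Tomamichel and M. Berta, arXiv:1504.04617v1 (2015). Published with J. M. Renes as "Quantum coding with finite resources," Nat. Commun. **7**, 11419 (2016).
4. D. Leung and W. Matthews, "On the power of PPT-preserving and non-signalling codes," arXiv:1406.7142 (2014).
5. X. Wang, K. Fang, and R. Duan, "Semidefinite programming converse bounds for quantum communication," arXiv:1709.00200 (2017).
6. M. Gao, Z. Ji, and C. Liu, "A generalized Stein lemma for quantum channels," arXiv:2609.30762 (2026).
7. L. Lami, "On PPT entanglement distillation," arXiv:2610.12454 (2026).
8. M. Barber and S. Pirandola, "When does a noisy Bell pair attain the Rains bound?" arXiv:2611.33317 (2026).
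9. E. M. Rains, "Bound on distillable entanglement," Phys. Rev. A **60**, 179 (1999).
10. R. Rubboli and M. Tomamichel, "New additivity properties of the relative entropy of entanglement and its generalizations," Commun. Math. Phys. **405**, 162 (2024).
11. A. Ambainis and D. Gottesman, "The minimum distance problem for two-way entanglement purification," IEEE Trans. Inf. Theory **52**, 748 (2006).
12. M. Berta, H.-C. Cheng, and Y. Yao, "Tight any-shot quantum decoupling," arXiv:2602.17430 (2026).
13. Z. Lin, K. Li, and K. Fang, "Finite-blocklength and exponential analyses for universal entanglement and coherence distillation under various free operations," arXiv:2601.10190 (2026).
14. E. M. Rains, "A semidefinite program for distillable entanglement," IEEE Trans. Inf. Theory **47**, 2921 (2001).
15. A. Anshu, M. Berta, R. Jain, and M. Tomamichel, "Partially smoothed information measures," IEEE Trans. Inf. Theory **66**, 5022 (2020).
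16. B. Regula, L. Lami, and N. Datta, "Tight relations and equivalences between smooth relative entropies," arXiv:2501.12447 (2025).
17. A. W. Marcus, D. A. Spielman, and N. Srivastava, "Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem," Ann. Math. **182**, 327 (2015).
18. S. Nitzan, A. Olevskii, and A. Ulanovskii, "Exponential frames on unbounded sets," Proc. Amer. Math. Soc. **144**, 109 (2016).
19. I. Devetak and A. Winter, "Distillation of secret key and entanglement from quantum states," Proc. R. Soc. A **461**, 207 (2005).
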